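# Exactly solvable initial distributions of stochastic fluid-fluid models with constant rates: a density threshold and the optimal approximation order

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stochastic fluid-fluid models with constant nonzero rates, Bean, O'Reilly and Palmowski gave a finite matrix formula for the law of the first buffer, observed on the clock of the second. It requires an exponential initial law that satisfies infinitely many boundary conditions. We study how far it extends when signed matrix-exponential initial measures of order $N$ are allowed. In every model, a matrix-exponential law that first violates the $k$-th boundary condition is at total variation distance at least of order $(\log^2N/N)^k$ from all such measures that admit an exact formula. This bound is attained whenever a spectral exponent $\eta^*$ of the model is positive, which happens on an open set of parameters. When $\eta^*$ is negative, some initial laws cannot be approximated at all.

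## 1. Introduction

Fluid models describe a buffer whose content changes linearly, at a rate chosen by a random environment [2]. The stochastic fluid-fluid model (SFFM) of Bean and O'Reilly [4] adds a second buffer, and its theory is expressed through operators on measures. Bean, O'Reilly and Palmowski [5] showed that for certain initial distributions a basic operator of this theory reduces to finite matrices. Our aim is to find out how many initial distributions such a reduction can reach, and how large the matrices must be.

We work with the SFFM $\{(\varphi(t),X(t),Y(t)):t\ge0\}$ of [5].

- The phase $\varphi$ is an irreducible Markov chain on $\mathcal S=\{1,\dots,n\}$ with generator $T$.
- In phase $i$, the levels $X$ and $Y$ move at constant nonzero rates $c_i$ and $r_i$. Both are regulated at zero.
- The sets $\mathcal S_\pm=\{i:\pm c_i>0\}$ are nonempty, with sizes $n_\pm$.

Let $\omega(y)$ be the time at which $\int_0^t|r_{\varphi(u)}|\,du$ reaches $y$. The operator $e^{Dy}$ maps the law of $(\varphi,X)$ at time $0$ to its law at time $\omega(y)$.

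Theorem 1 of [5] evaluates $e^{Dy}$ on exponential initial laws that satisfy an infinite sequence of boundary conditions. Theorem 2 of [5] verifies these conditions for a special class of models, in which $|c_i|/|r_i|$ is constant and every phase change reverses the direction of $X$. The extension to other initial laws, such as mixtures of exponentials, is left open there.

Call an initial measure *solvable* if its orbit under $e^{Dy}$ spans a finite-dimensional space. We show that these are exactly the matrix-exponential measures that satisfy the boundary conditions of [5]. Since $e^{Dy}$ is a contraction in total variation, a solvable measure within $\varepsilon$ of a given initial law yields a matrix formula with error at most $\varepsilon$ for all $y$. Our results are as follows.

- **Lower bound.** If a matrix-exponential law first violates the $k$-th boundary condition, its distance from the solvable measures of order $N$ is at least a constant times $(\log^2N/N)^k$. This holds in every model.
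- **Construction.** If an exponent $\eta^*$ of the model is positive, signed solvable measures attain this bound. No proportionality of the rates is needed.
- **Obstruction.** If $\eta^*<0$, some initial laws cannot be approximated by solvable measures of any order.

Both signs of $\eta^*$ occur among the examples of [5]. We do not decide the borderline case $\eta^*=0$.

Transient fluid distributions can also be obtained from Laplace transforms [1, 9] or by discretisation [3]. Those approaches do not describe the exact finite-dimensional solutions.

The qualitative part of our problem asks whether the generalised eigenvectors of $D$ are complete. Its closest relatives are the completeness theorems for scalar Toeplitz operators under winding-number conditions [13, 7], and the analytic families of eigenvectors in [6]. The root count in Section 4 resembles the one that defines the absolute spectrum [11]. We know of no earlier sharp approximation rate in this setting.

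Section 2 sets up the notation, and Section 3 proves the main result. Section 4 determines the sign of $\eta^*$ for several classes of models and gives examples. Section 5 concludes. Two routine lemmas are proved in the Appendix.

## 2. Preliminaries

On the clock $y$, the pair $(\varphi,X)$ is a fluid model with generator and rates
$$Q=\operatorname{diag}(|r_i|)^{-1}T,\qquad V=\operatorname{diag}(v_i),\qquad v_i=c_i/|r_i|.$$
Let $I_\pm$ be the coordinate projections onto $\mathcal S_\pm$. Let $J$ be the $n\times n_+$ matrix such that $aJ$ is the $\mathcal S_+$-part of a row vector $a$.

We write $|\cdot|$ for Euclidean and operator norms. The letter $C$ denotes positive constants that depend only on the model and on the measure being approximated.

### 2.1 Measures and boundary conditions

We identify a finite complex measure $\mu$ on $\mathcal S\times[0,\infty)$ with the row vector $F(x)=[\mu_j([0,x])]_{j\in\mathcal S}$. Its total variation norm is $\|F\|$, so a probability distribution has norm $1$.

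The measure is *matrix-exponential (ME) of order at most $N$* if
$$F(x)=m-\alpha e^{Sx}W, \tag{1}$$
where $m,\alpha$ are row vectors, $W$ is $N\times n$, and $S$ is $N\times N$ with eigenvalues in the open left half-plane. Order is subadditive. In particular, taking the real part at most doubles it, so complex and signed measures give the same approximation rates.

For an ME measure $F$, define
$$F\mathcal L=FQ-F'V,\qquad d_j=(F\mathcal L^j)(0)\,J\quad(j\ge0).$$
The equation $d_0=0$ says that $F$ has no atom in $\mathcal S_+$. Given this, the boundary conditions of [5, Lemma 3] are $d_1=0,\ d_2=0,\dots$. We say that $F$ has *index $k$* if $d_0=\dots=d_{k-1}=0$ and $d_k\neq0$.

On the representation (1), $\mathcal L$ acts by
$$(m,W)\mapsto(mQ,\;WQ-SWV). \tag{2}$$
Hence the measures $F\mathcal L^j$ span a space of dimension at most $n(N+1)$. The expression $F(\zeta-\mathcal L)^{-1}$ always refers to the inverse on this space.

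### 2.2 The exponent $\eta^*$

For $\zeta\in\mathbb C$, put $H=H(\zeta)=(\zeta I-Q)V^{-1}$. Then
$$G(\zeta-\mathcal L)=F\quad\Longleftrightarrow\quad \big(G(x)e^{xH}\big)'=F(x)V^{-1}e^{xH}. \tag{3}$$
Define
$$\chi(\zeta)=\min_{w\in\mathbb C^{n_+}\setminus\{0\}}\ \limsup_{x\to\infty}\frac{\log|e^{xH(\zeta)}Jw|}{x},$$
$$\eta^*=\sup\{\eta\in\mathbb R:\ \chi(\zeta)>\eta\text{ for all but countably many }\zeta\},$$
with $\sup\emptyset=-\infty$.

Let $\mathcal E_\eta(\zeta)$ be the sum of the left generalised eigenspaces of $H(\zeta)$ for eigenvalues with real part greater than $\eta$. Its annihilator consists of the column vectors whose growth rate under $e^{xH}$ is at most $\eta$. Therefore
$$\chi(\zeta)>\eta\quad\Longleftrightarrow\quad\mathcal E_\eta(\zeta)J=\mathbb C^{n_+}. \tag{4}$$

We also use a standard consequence of the Schur form [12]. If $A$ has size at most $n$ and its eigenvalues have real part at most $\eta$, then
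$$|e^{xA}|\le C(1+x|A|)^{n}e^{\eta x}\qquad(x\ge0). \tag{5}$$

**Lemma 1.** *There is $R\ge1$ such that, for $|\zeta|\ge R$, the matrix $H(\zeta)$ has complementary holomorphic spectral projectors $\Pi_\pm(\zeta)$ with*
$$|\Pi_\pm-I_\pm|\le \min(1/2,\,C/|\zeta|),\qquad |H^{-1}|\le C/|\zeta| .$$
*For $x\ge0$, they satisfy $|e^{\mp xH}\Pi_\pm|\le Ce^{-x}$ if $\Re\zeta\ge R$, and $|e^{\pm xH}\Pi_\pm|\le Ce^{-x}$ if $\Re\zeta\le-R$.*

**Lemma 2.** *For a finite measure $F$ and $\Re\zeta\ge R$, the transform $G=\int_0^\infty e^{-\zeta y}Fe^{Dy}\,dy$ is the only bounded, locally absolutely continuous solution of*
$$G(\zeta-\mathcal L)=F,\qquad G(0)J=0. \tag{6}$$
*If $F$ is ME and $d_0=\dots=d_{k-1}=0$ with $k\ge1$, then*
$$Fe^{Dy}=\sum_{j<k}\frac{y^j}{j!}F\mathcal L^j+\int_0^y\frac{(y-u)^{k-1}}{(k-1)!}\,(F\mathcal L^k)e^{Du}\,du. \tag{7}$$

Both lemmas are proved in the Appendix. They remain true when $R$ is increased.

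## 3. Main result

We first identify the solvable measures.

**Lemma 3.**

*(a) A finite measure $F$ is solvable if and only if it is ME and $d_j=0$ for all $j\ge0$. For $F$ of the form (1), it suffices to check $j<n(N+1)$, and then*
$$Fe^{Dy}(x)=me^{Qy}-\alpha e^{Sx}W(y),\qquad W'(y)=W(y)Q-SW(y)V,\quad W(0)=W. \tag{8}$$

*(b) Let $G_1,\dots,G_L$ be finite measures with locally absolutely continuous distribution functions and $G_j(0)J=0$. If their span is $\mathcal L$-invariant, every member of it is solvable and has order at most $nL$.*

*(c) If some solvable measure has nonzero total mass, then $e^{Dy}$ has a stationary distribution, which is itself solvable.*

**Remark 1.** With $N=1$ and $S=-\lambda$, formula (8) is Theorem 1 of [5].

**Proof.** Suppose that $F$ is ME and all $d_j$ vanish. Then $F(\zeta-\mathcal L)^{-1}$ solves (6), so $Fe^{Dy}=Fe^{\mathcal Ly}$ by Lemma 2. By (2), this is (8). The bound on $j$ follows from the Cayley–Hamilton theorem.

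In (b), the $nL$ components of $G_1,\dots,G_L$ solve a linear differential system with constant coefficients, because $V$ is invertible. Their derivatives are integrable and span a translation-invariant space of dimension at most $nL$. So every member of the span is ME of order at most $nL$, and all its $d_j$ vanish. This proves (b).

Now let $F$ be solvable, and let $\mathcal U$ be the span of its orbit. The semigroup is weakly continuous, so on $\mathcal U$ it equals $e^{Ay}$ for a linear map $A$. For large $\zeta$, its Laplace transform $(\zeta-A)^{-1}$ maps $\mathcal U$ onto itself. By Lemma 2, every $G\in\mathcal U$ is therefore locally absolutely continuous, with $G(0)J=0$ and $G\mathcal L=GA$. The argument for (b) now completes (a).

For (c), the Cesàro averages of the orbit are bounded in $\mathcal U$. They have an invariant limit point with the same nonzero mass. The modulus of an invariant measure of a Markov semigroup is invariant, and we normalise it. Its orbit spans a line, so it is solvable. ∎

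The next lemma provides local solutions of (6) throughout the complex plane.

**Lemma 4.** *Let $0<4\eta<\min(\eta^*,1)$. After increasing $R$, there are $s\in(0,1)$ and a finite set $\mathcal P$ with the following property. On every disc of radius $s$, and on each half-plane $\pm\Re\zeta>R$, there is a meromorphic $n_+\times n$ matrix $Z(\zeta)$ such that:*

- *$ZJ=I$, and the rows of $Z(\zeta)$ lie in $\mathcal E_{2\eta}(\zeta)$;*
- *the poles of $Z$ lie in $\mathcal P$;*
- *outside any fixed neighbourhood of $\mathcal P$, we have $|Z(\zeta)|\le C(1+|\zeta|)^C$, uniformly over these domains.*

**Proof.** Let $\Pi$ be a holomorphic spectral projector of $H$ on a connected open set. Call it *suitable* if its eigenvalues have real part greater than $2\eta$ and include all those with real part greater than $4\eta$.

Since $4\eta<\eta^*$, (4) shows that for a suitable $\Pi$ the matrix $\Pi J$ has rank $n_+$ at some point. Choose a constant matrix $\Gamma$, selecting $n_+$ rows, such that $\det(\Gamma\Pi J)\not\equiv0$. Then
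$$Z=(\Gamma\Pi J)^{-1}\Gamma\Pi$$
has the first property.

On the half-plane $\pm\Re\zeta>R$, the projector $\Pi_\pm$ is suitable by Lemma 1. Near any point $\zeta_0$, we obtain a suitable projector by continuing the eigenvalues whose real part at $\zeta_0$ exceeds $3\eta$.

It remains to make these choices uniform. Outside a large disc, the distinct eigenvalues $\lambda(\zeta)$ and their projectors are locally holomorphic branches of finitely many algebraic functions. Since $|\lambda|\le C|\zeta|$, Cauchy's estimate gives $|\lambda'|\le C$ for large $|\zeta|$. For large $|\zeta_0|$, the neighbourhood above can therefore be a disc of fixed radius.

There are finitely many choices of eigenvalues and of $\Gamma$. So the entries of the resulting matrices $Z$, and of those on the half-planes, are again branches of finitely many algebraic functions. Outside a larger disc, they have no poles and grow at most polynomially.

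The remaining compact region is covered by finitely many neighbourhoods on whose closures $Z$ is meromorphic. These give the finite set $\mathcal P$, and a Lebesgue number of the cover gives $s$. ∎

For a measure $F$, define
$$e_N(F)=\inf\{\|F-G\|:\ G\text{ solvable, of order at most }N\}.$$

**Theorem 1.**

*(a) In every model, each ME measure $F$ of index $k\ge1$ satisfies*
$$e_N(F)\ge C^{-1}\Big(\frac{\log^2N}{N}\Big)^k\qquad(N\ge2).$$

*(b) If $\eta^*>0$, each such $F$ also satisfies*
$$e_N(F)\le C\Big(\frac{\log^2N}{N}\Big)^k\qquad(N\ge2).$$
*Suppose in addition that $F$ is a probability distribution and that the block $T_{-+}$ has no zero column. Then, for all large $N$, some solvable probability distribution of order at most $N$ lies within $C\log^2N/N$ of $F$.*

*(c) If $\eta^*<0$, there are infinitely many linearly independent continuous functions, vanishing at infinity, that integrate to zero against every solvable measure. For each $\varepsilon>0$, some Erlang distribution $F$ in a single phase has $e_N(F)\ge1-\varepsilon$ for all $N$.*

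**Remark 2.** Consider the measures that consist of a density and atoms at zero in $\mathcal S_-$. The ME measures with $d_0=0$ are dense among them. So the solvable measures are dense in this space when $\eta^*>0$, and their closure has infinite codimension when $\eta^*<0$. In the first case, each further boundary condition that $F$ satisfies improves the error by exactly one factor of order $\log^2N/N$.

**Proof of (a).** Since $e_N$ is nonincreasing, we may take $N$ large. Let $G$ be solvable of order at most $N$, and put
$$E=F-G,\qquad\varepsilon=\|E\|,\qquad \rho(\zeta)=\big(F(\zeta-\mathcal L)^{-1}-G(\zeta-\mathcal L)^{-1}\big)(0).$$
The vector $\rho$ is rational, vanishes at infinity, and has a common denominator of degree $M\le CN$.

The poles that come from $G$ have $\Re\zeta\le0$, because $e^{Dy}$ is a contraction. Increase $R$, independently of $G$, so that those from $F$ lie in $|\zeta|<R$. Since $G$ satisfies every boundary condition,
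$$\delta(\zeta):=\rho(\zeta)J=\sum_{j\ge k}d_j\zeta^{-j-1}\qquad(|\zeta|\ge R)$$
depends only on $F$. We split $\delta$ into two parts and bound each in a left half-plane.

**Step (i): the splitting.** Take $\Pi=\Pi_-$ if $\Re\zeta\ge R$, and $\Pi=\Pi_+$ if $\Re\zeta\le-R$. Multiply (3) by $\Pi$ and integrate. Away from the poles of $\rho$, Lemma 1 gives
$$\rho\Pi=-\int_0^\infty E(x)V^{-1}e^{xH}\Pi\,dx=\int_{[0,\infty)}dE(x)\,V^{-1}e^{xH}\Pi H^{-1},$$
and hence
$$|\rho\Pi|\le C\varepsilon/|\zeta|. \tag{9}$$
Since $|\rho|\le|\rho J|+|\rho\Pi_-|+|\rho|/2$, it follows that
$$|\zeta\rho(\zeta)|\le C(\varepsilon+|\zeta|^{-k})\qquad(\Re\zeta=R). \tag{10}$$

Write $\delta=\delta_++\delta_-$, where $\delta_\pm=\rho\Pi_\pm J$. From (9) and $I_-J=0$,
$$|\delta_+|\le C\varepsilon/|\zeta|,\qquad|\delta_-|\le C|\rho|/|\zeta|\qquad(\Re\zeta\le-R). \tag{11}$$
The first bound shows that $\delta_+$ has no poles in this half-plane. Neither does $\delta_-=\delta-\delta_+$, although $\rho$ may have many.

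**Step (ii): a bound for $\delta_-$.** Put
$$\Lambda=\frac{C_1N}{\log N},\qquad t=\frac{\log N}{4\Lambda}=\frac{\log^2N}{4C_1N},$$
where the constant $C_1$ is large enough that $8RM/\Lambda\le\frac14\log N$. For large $N$ we have $1/\Lambda\le t\le1/(2R)$. We may assume that $\varepsilon\le t^k$, since otherwise there is nothing to prove.

Let $\zeta_1,\dots,\zeta_M$ be the zeros of the denominator of $\rho$. Define a weight and a Blaschke product by
$$\psi(\zeta)=\Big(\frac{1-t\zeta}{2R-\zeta}\Big)^k,\qquad \mathcal B(\zeta)=\prod_{j=1}^M\frac{\zeta-\zeta_j}{\zeta+\bar\zeta_j-2R}.$$
The weight has no zeros or poles in $\Re\zeta\le R$. If also $|\zeta|\ge R$, then $|\psi(\zeta)|$ is comparable to $(t+1/|\zeta|)^k$.

The rational vector $\zeta\rho\mathcal B/\psi$ has no poles in $\Re\zeta\le R$ and is finite at infinity. By (10) and the maximum principle, it is bounded there by $C$. With (11), this gives
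$$|\zeta^2\delta_-/\psi|\le C/|\mathcal B|\qquad(\Re\zeta=-R).$$
On this line $|\mathcal B|\le1$, and direct integration gives
$$\int_{\mathbb R}\log\frac1{|\mathcal B(-R+i\tau)|}\,d\tau=2\pi\sum_{j=1}^M\min(R-\Re\zeta_j,\,2R)\le4\pi RM.$$

Each component of $\zeta^2\delta_-/\psi$ is holomorphic and bounded in $\Re\zeta\le-R$. Its log-modulus is therefore at most the Poisson integral of its boundary log-modulus [8, Chapter II]. At points with $\Re\zeta=-\Lambda$, the Poisson kernel is at most $2/(\pi\Lambda)$. Thus
$$|\delta_-(\zeta)|\le Ce^{8RM/\Lambda}t^k|\zeta|^{-2}\le CN^{1/4}t^k|\zeta|^{-2}\qquad(\Re\zeta=-\Lambda). \tag{12}$$

**Step (iii): inversion.** By the Paley–Wiener theorem, $\delta_\pm(-z)$ are, for $\Re z>R$, the Laplace transforms of functions $a_\pm$ on $(0,\infty)$. Their sum is
$$a_+(u)+a_-(u)=-\sum_{j\ge k}d_j\frac{(-u)^j}{j!}.$$
As $d_k\ne0$, this sum has norm at least $C^{-1}t^{k+1/2}$ in $L^2(0,t)$.

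Apply Plancherel's theorem to (11) on the line $\Re z=1/t$, and to (12) on the line $\Re z=\Lambda$. Since $e^{\Lambda t}=N^{1/4}$,
$$\|a_+\|_{L^2(0,t)}\le C\varepsilon t^{1/2},\qquad \|a_-\|_{L^2(0,t)}\le Ce^{\Lambda t}N^{1/4}t^k\Lambda^{-3/2}\le CN^{1/2}t^{k+3/2}.$$
Now $N^{1/2}t\to0$, so the contribution of $a_-$ is negligible. Hence $\varepsilon\ge C^{-1}t^k$. ∎

**Proof of (b).** We average the orbit of $F$ over a short time and write the average as a contour integral. We then move the contour far to the left. Everything collected along the way turns out to be built from solvable measures.

Choose $\eta$ as in Lemma 4, small enough that the matrix $S$ in (1) has eigenvalues with real part less than $-\eta$. Put
$$\|G\|_*=|G(0)|+\sup_{x>0}e^{\eta x}|G'(x)|,$$
so that $\|G\|\le C\|G\|_*$.

Let $U_\zeta=F(\zeta-\mathcal L)^{-1}$. Add its poles to $\mathcal P$, and increase $R$ so that $\mathcal P\subset\{|\zeta|<R\}$. Each $Z$ from Lemma 4 gives a *local solution*
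$$G_\zeta(x)=U_\zeta(x)-U_\zeta(0)JZ(\zeta)e^{-xH(\zeta)} \tag{13}$$
of (6). Apply (5) to the restriction of $-H$ to $\mathcal E_{2\eta}(\zeta)$. Outside a fixed neighbourhood of $\mathcal P$, this gives
$$\|G_\zeta\|_*\le C(1+|\zeta|)^C. \tag{14}$$

Fix an axis-parallel square grid of mesh less than $s/4$ whose lines avoid $\mathcal P$. Choose vertical grid lines $\Re\zeta=R_-<-R-1$ and $\Re\zeta=R_+>R+1$. The *cells* are the squares between these lines and the two half-planes outside them.

Assign to each square the local solution on the concentric disc of radius $s$, and to each half-plane its own local solution. There is $s_0>0$ such that each of these is holomorphic, and satisfies (14), within distance $2s_0$ of the boundary of its cell.

**Step (i): averaging.** Let $h>0$ be small, and put $L=\lceil K\log(1/h)\rceil$ and $\Lambda=L/h$. The constant $K$ is chosen in Step (iii), and until then $C$ does not depend on it. Define
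$$g(\zeta)=\exp(h\zeta+h^2\zeta^2/L),\qquad \Theta(\zeta)=1-(1-g(\zeta))^k=\int_{\mathbb R}e^{\zeta y}\theta(y)\,dy.$$
This is the usual Jackson-type combination from approximation theory. The kernel $\theta$ is a linear combination of the normal densities with means $jh$ and variances $2jh^2/L$, for $1\le j\le k$.

Since $\Theta(\zeta)=1+O(\zeta^k)$, the kernel has integral $1$ and vanishing moments of orders $1,\dots,k-1$. Moreover,
$$\int_{\mathbb R}|y|^k|\theta(y)|\,dy\le Ch^k,\qquad\int_{-\infty}^0e^{|y|}|\theta(y)|\,dy\le Cg(-\Lambda/2)=Ce^{-L/4}.$$
Put $F_h=\int_0^\infty\theta(y)Fe^{Dy}\,dy$. By (7),
$$\|F_h-F\|\le C(h^k+e^{-L/4}). \tag{15}$$
By Lemma 2, Fourier inversion and Fubini's theorem,
$$F_h=\frac1{2\pi i}\int_{\Re\zeta=R_+}\Theta(\zeta)G_\zeta\,d\zeta. \tag{16}$$

**Step (ii): moving the contour.** Let $\Omega$ be a rectangle $-\Lambda/2\le\Re\zeta\le R_+$ whose top and bottom are grid lines at heights in $\pm[\Lambda,\Lambda+1]$. It is the union of $O(\Lambda)$ squares and one rectangle in the left cell.

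Apply the residue theorem to $\Theta G_\zeta$ on each of these pieces, using the local solution of its cell, and add the results. Then (16) becomes a sum of three kinds of terms:

1. residues of $\Theta G_\zeta$ at points of $\mathcal P$;
2. integrals of $\Theta\Delta_\zeta$ over $O(\Lambda)$ grid edges, where $\Delta_\zeta$ is the difference of the local solutions of the two adjacent cells;
3. integrals of $\Theta G_\zeta$ over the top, bottom and left sides of $\Omega$, and over the two rays of $\Re\zeta=R_+$ outside $\Omega$.

For small $h$ and $-\Lambda/2\le\xi\le R_+$, we have
$$|g(\xi+i\tau)|\le\exp(1-L\tau^2/\Lambda^2),\qquad|\Theta|\le C|g|.$$
On the left side of $\Omega$, we also have $|g|\le e^{-L/4}$. By (14), the terms of the third kind have total $*$-norm at most $C\Lambda^Ce^{-L/4}$.

**Step (iii): discretisation.** Let $G^{(j)}$ be the Laurent coefficients of $G_\zeta$ at a pole $\zeta_0$. For $j<0$, equation (6) gives
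$$G^{(j)}\mathcal L=\zeta_0G^{(j)}+G^{(j-1)},\qquad G^{(j)}(0)J=0. \tag{17}$$
By Lemma 3(b), the terms of the first kind are solvable, with order bounded independently of $h$.

The difference $\Delta_\zeta$ solves (6) with right-hand side zero. So its Taylor coefficients at any point $\zeta_0$ of an edge also satisfy (17). Every linear combination of the first $L$ of them is therefore solvable, of order at most $nL$.

Cut the edges into $O(\Lambda)$ segments of length at most $s_0$. On each segment, replace $\Delta_\zeta$ by its Taylor polynomial of degree $L-1$ at the midpoint. By Cauchy's estimate and (14), the total error in $*$-norm is at most $C\Lambda^C2^{-L}$.

We have obtained a solvable measure $G$ of order at most $C\Lambda L=CL^2/h$, with $\|F_h-G\|_*\le C\Lambda^Ce^{-L/4}$. Fix $K\ge4k$ so large that, for small $h$,
$$\|F_h-G\|_*\le h^k. \tag{18}$$
Now take $h=C_2\log^2N/N$ with a large constant $C_2$. For large $N$, the order of $G$ is at most $N$, and (15) and (18) give the stated bound. Small $N$ is covered by $G=0$.

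**Step (iv): positivity.** Assume the additional hypotheses. Run the construction with $k=1$, which needs only $d_0=0$. Then $\theta\ge0$, so $F_h$ is a nonnegative measure.

We claim that there is a real solvable measure $P$, independent of $h$, with atoms at least $1$ in $\mathcal S_-$ and density at least $e^{-\eta x}$ in every phase. By (18), the solvable measure $\Re G+hP$ is then nonnegative. Normalising it, and increasing $C_2$, finishes the proof.

To construct $P$, form (13) from $F_0(x)=-2\eta^{-1}e^{-\eta x}(1,\dots,1)$ in place of $F$. Sum its residues over the poles of $F_0(\zeta-\mathcal L)^{-1}$. By (17), the sum is solvable. It equals $F_0$ plus a measure with density $o(e^{-\eta x})$. So its real part $P_0$ has density at least $e^{-\eta x}$ for all $x$ beyond some $x_0$.

The mass of $G$ is close to $1$, so Lemma 3(c) gives a stationary distribution $\pi$. By irreducibility, $\pi$ charges $\{j\}\times\{0\}$ and $\{j\}\times(x,\infty)$ for all $j\in\mathcal S_-$ and $x>0$. Its density $p$ satisfies $p(0)V=\pi(0)Q$ and $p'V=pQ$. In particular, $v_jp_j'\ge Q_{jj}p_j$.

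- For $j\in\mathcal S_+$, the function $p_j(x)e^{-Q_{jj}x/v_j}$ is nondecreasing. It is positive at $0$, because column $j$ of $T_{-+}$ is nonzero.
- For $j\in\mathcal S_-$, the same function is nonincreasing, nonnegative and not eventually zero.

Hence $p$ is strictly positive on $[0,x_0]$. Adding a large multiple of $\pi$ to $P_0$ gives $P$. ∎

**Proof of (c).** Choose $\eta\in(\eta^*,0)$. For uncountably many $\zeta$, there is a unit vector $w_\zeta$ such that
$$u_\zeta(x)=V^{-1}e^{xH(\zeta)}Jw_\zeta$$
has growth rate at most $\eta$. By (5), these functions decay exponentially, uniformly for bounded $\zeta$. Put $\phi_\zeta(x)=\int_x^\infty u_\zeta(z)\,dz$.

Let $F$ be solvable. For all but finitely many $\zeta$, the measure $G=F(\zeta-\mathcal L)^{-1}$ exists and has $G(0)J=0$. For these $\zeta$, (3) gives
$$\int_{[0,\infty)} dF(x)\,\phi_\zeta(x)=\int_0^\infty F(x)u_\zeta(x)\,dx=-G(0)Jw_\zeta=0 .$$
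All but countably many of the pairs $(\zeta,w_\zeta)$ are limits of other such pairs. For these pairs, dominated convergence shows that the integral vanishes for every solvable $F$.

The functions $\phi_\zeta$ are linearly independent, because $Vu_\zeta'+Qu_\zeta=\zeta u_\zeta$.

Finally, fix one of them and scale it so that $\max_{j,x}|\phi_{\zeta,j}(x)|=1$. An Erlang distribution $F$ concentrated near a maximising state has $|\int dF\,\phi_\zeta|\ge1-\varepsilon$. Hence $\|F-G\|\ge1-\varepsilon$ for every solvable $G$. ∎

The orbit of a solvable measure of order $N$ lies in a space of dimension $O(N)$. The next result shows that, when $\eta^*>0$, no other choice of such a space can improve the uniform error by more than a power of $\log N$. Its proof adapts the familiar width argument for transport equations [10].

**Theorem 2.** *In any model, let $F$ be ME of index $k\ge1$. For every $N$-dimensional space of measures, $N\ge1$, there is $y\in[0,1]$ such that $Fe^{Dy}$ is at distance at least $C^{-1}N^{-k}$ from that space.*

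**Proof.** The measure $E=F\mathcal L^k$ has a bounded density, and an atom $a\ne0$ at $(j,0)$ for some $j\in\mathcal S_+$. A phase change before time $y_0$ has probability $O(y_0)$. So for $y\le y_0$, the restriction of $Ee^{Dy}$ to $\{j\}\times[0,v_jy_0]$ is within $Cy_0$ of an atom of size $a$ at $v_jy$. Fix $y_0\le1$ with $Cy_0\le|a|/2$.

Cut $[0,y_0]$ into $N+1$ intervals of length $kh$. Let $E_i$ be the $k$-th difference quotient of $Fe^{Dy}$, with step $h$, on the $i$-th interval. By (7), $E_i$ is an average of $Ee^{Dy}$ against a probability density on that interval. The averaged atoms are mutually singular, so for all scalars $z_i$,
$$\Big\|\sum_iz_iE_i\Big\|\ge\frac{|a|}2\sum_i|z_i|.$$

Suppose that $Fe^{Dy}$ is within $\varepsilon$ of the given space for all $y\le y_0$. Then each $E_i$ is within $(2/h)^k\varepsilon$ of an element of it. These $N+1$ elements satisfy a linear relation, which forces $(2/h)^k\varepsilon\ge|a|/2$. ∎

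## 4. The sign of $\eta^*$

The models of [5, Theorem 2] have
$$V=\gamma\begin{bmatrix}I&0\\0&-I\end{bmatrix},\qquad Q=\begin{bmatrix}-(b+\beta)I&A\\B&-bI\end{bmatrix},\qquad b,\beta,\gamma>0. \tag{19}$$

**Theorem 3.**

*(a) If $n_+>n_-$, then $\eta^*<0$. If $n_+\le n_-$, then $\eta^*>0$ on a nonempty open set of parameters.*

*(b) For the models (19), $\eta^*>0$ if $\operatorname{rank}B=n_+$, and $\eta^*<0$ otherwise. In either case, if a solvable measure has density $\sum_{\lambda>0}\nu_\lambda e^{-\lambda x}$, a finite sum with all $\nu_\lambda\ge0$, then only $\lambda=\beta/\gamma$ occurs.*

*(c) For two phases, with $Q=\begin{bmatrix}-p&p\\q&-q\end{bmatrix}$ and $V=\operatorname{diag}(v,-v')$, where $v,v'>0$,*
$$\eta^*=\frac{p-q-\kappa|v-v'|}{v+v'},\qquad\kappa=\sqrt{\frac{pq}{vv'}}.$$
*Thus $\eta^*$ has the sign of $p/q-\max(v/v',\,v'/v)$.*

**Remark 3.** By (b), mixtures of exponentials with nonnegative weights add nothing for the models (19). The extension in Theorem 1 relies on cancellation between exponential terms, even when the resulting density is positive.

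**Proof.** (a) Let $n_+>n_-$ and $\Re\zeta\le-R$. The matrix $\Pi_-J$ has rank at most $n_-$, so $\Pi_-Jw=0$ for some $w\ne0$. Lemma 1 then gives $\chi(\zeta)\le-1$.

Now let $n_+\le n_-$. Suppose that the $v_i$ are distinct and that every square minor of $[Q_{ij}/(v_i-v_j)]_{i\in\mathcal S_-,\,j\in\mathcal S_+}$ is nonzero. For large $|\zeta|$, the eigenvalue of $H$ near $\zeta/v_i$ is simple. It has a left eigenvector with $i$-th entry $1$ and other entries
$$\frac{v_iQ_{ij}}{\zeta(v_i-v_j)}+O(|\zeta|^{-2}).$$

Take any $n_+$ of these eigenvectors, multiply those with $i\in\mathcal S_-$ by $\zeta$, and let $\zeta\to\infty$. By the condition on minors, their $\mathcal S_+$-parts are linearly independent for large $|\zeta|$. By analytic continuation, the same holds outside a countable set. So, outside that set, $\chi(\zeta)$ is the $n_+$-th largest real part of an eigenvalue of $H(\zeta)$.

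Impose three further open conditions:

- $1/2<|v_i|<1$ for all $i$;
- $2<-Q_{ii}<3$ for $i\in\mathcal S_+$;
- all transition rates in $Q$, except those from $\mathcal S_+$ to $\mathcal S_-$, lie in $(0,\varepsilon)$.

After conjugation by $\sqrt\varepsilon I_++I_-$, the Gershgorin discs of $H$ have centres $(\zeta-Q_{ii})/v_i$ and radii $O(\sqrt\varepsilon)$. Let $\varepsilon$ be small. If $\Re\zeta\ge-1$, the $n_+$ centres with $i\in\mathcal S_+$ have real part greater than $1/2$. If $\Re\zeta\le-1$, the $n_-$ centres with $i\in\mathcal S_-$ do. Hence at least $n_+$ eigenvalues always have real part greater than $1/4$, and $\eta^*\ge1/4$.

(b) Rescale the level so that $\gamma=1$. Write $V^{-1}e^{xH}Jw=e^{\beta x/2}u(x)$ and $z=\zeta+b+\beta/2$. Then
$$u_+'=zu_+-Au_-,\qquad u_-'=Bu_+-zu_-,\qquad u_+(0)=w,\quad u_-(0)=0.$$
It follows that $u_-''=(z^2I-BA)u_-$ and $u_-'(0)=Bw$.

If $Bw\ne0$, then $u_-$ is a nonzero odd exponential polynomial, so its growth rate is nonnegative. Thus $\operatorname{rank}B=n_+$ gives $\eta^*\ge\beta/2$. If $Bw=0$ for some $w\neq0$, then $u=e^{zx}Jw$. In that case $\chi(\zeta)\le\Re\zeta+b+\beta$, and $\eta^*=-\infty$.

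For the last assertion, put $f=e^{\beta x/2}F$. In terms of $f$, the operator $\mathcal L+b+\beta/2$ is
$$(f_+,f_-)\mapsto(f_-B-f_+',\;f_+A+f_-').$$
Its square sends the first component to $f_+''+f_+AB$. By Lemma 3, for an ME measure $F$,
$$F\text{ is solvable}\iff f_+\text{ and }f_-B-f_+'\text{ are odd functions}. \tag{20}$$

Oddness pairs the exponents $\lambda$ and $\beta-\lambda$ of $F$, with opposite coefficients. If all $\nu_\lambda\ge0$, the first condition in (20) forces $(\nu_\lambda)_+=0$ for $\lambda\ne\beta$. The second then forces $(\nu_\lambda)_-B=0$. The rows of $B$ sum to $b>0$, so $\nu_\lambda=0$.

(c) The column $J$ is not an eigenvector of $H$. So $\chi(\zeta)$ is the larger real part of the two roots $\lambda$ of
$$(\zeta+p-v\lambda)(\zeta+q+v'\lambda)=pq.$$
Write the two factors as $\kappa vz$ and $\kappa v'/z$. Then
$$(v+v')\zeta+v'p+vq=\kappa vv'(z+1/z),\qquad(v+v')\lambda=p-q-\kappa(vz-v'/z).$$
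The two roots therefore correspond to $z$ and $1/z$. Label them so that $\xi=\Re z\le\xi'=\Re(1/z)$. Then
$$(v+v')\chi(\zeta)=p-q-\kappa(v\xi-v'\xi').$$

One of $\xi,\xi'$ lies in $[-1,1]$, so $v\xi-v'\xi'\le|v-v'|$. Equality holds at $z=1$ or at $z=-1$. Since $\chi$ is continuous, $\eta^*$ is its minimum. ∎

### 4.1 Examples

**Example 1.** Let
$$T=\begin{bmatrix}-2&2\\1&-1\end{bmatrix},\qquad(c_1,c_2)=(1,-1),\qquad(r_1,r_2)=(r,-1),\qquad 0<r<2.$$
Both buffers are stable, and $r=1$ is Example 5 of [5]. Here $p=2/r$, $v=1/r$ and $q=v'=1$, so $\eta^*$ has the sign of $\sqrt2-r$.

The empty buffer $F\equiv(0,1)$ has index $1$. If $r<\sqrt2$, approximating it within a small $\varepsilon$ by a solvable probability distribution takes order $N\asymp\varepsilon^{-1}\log^2(1/\varepsilon)$.

If $r>\sqrt2$, then $\inf_Ne_N(F)>0$. Indeed, the functions in the proof of Theorem 1(c) satisfy $(\zeta I-Q)\phi_\zeta(0)=-Jw_\zeta$, and this forces $\phi_{\zeta,2}(0)\ne0$.

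The process $(\varphi,X)$ is the same for all $r$. Only the clock on which it is observed changes.

**Example 2.** In the four-phase Example 6 of [5], both rows of $B$ equal $(0.4,0.6)$. So $\eta^*<0$ by Theorem 3(b).

The obstruction can be seen directly. We have $Bw=0$ for $w=(3,-2)^{\top}$. By (20), both $f_+w$ and its derivative are odd, so $f_+w\equiv0$. Every solvable measure therefore weights phases 1 and 2 in the ratio $2:3$ at every level.

## 5. Conclusions

For constant nonzero rates, the matrix formula of [5] extends exactly to the ME measures that satisfy its boundary conditions. When $\eta^*>0$, these measures approximate an ME law of index $k\ge1$ at the exact rate $(\log^2N/N)^k$. When $\eta^*<0$, they are not dense. The case $\eta^*=0$ and level-dependent rates are not treated here.

Our results concern $e^{Dy}$ only. We have not used or extended the first-return formula in Theorem 3 of the arXiv version of [5], which needs further hypotheses. In Example 5 of that paper, it assigns mass $0.1$ to level zero in a phase in which $X$ increases.

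## Appendix

**Proof of Lemma 1.** The matrix $H(\zeta)/\zeta$ is holomorphic at infinity, with value $V^{-1}$. This gives the bound on $H^{-1}$. Let $\Pi_\pm$ be its Riesz projectors for the eigenvalues near the positive and the negative entries of $V^{-1}$. Then $\Pi_\pm=I_\pm+O(1/|\zeta|)$.

The matrix $\Gamma=\Pi_+I_++\Pi_-I_-$ equals $I+O(1/|\zeta|)$ and satisfies $\Pi_\pm\Gamma=\Gamma I_\pm$. So $\Gamma^{-1}H\Gamma$ is block diagonal and equals $\zeta V^{-1}+O(1)$. Its Hermitian part is $(\Re\zeta)V^{-1}+O(1)$. For $|\Re\zeta|\ge R$ with $R$ large, each block of this Hermitian part is definite, with eigenvalues of modulus at least $1$. The exponential bounds follow. ∎

**Proof of Lemma 2.** Apply Dynkin's formula to the test functions $x\mapsto\int_x^\infty\phi$, where $\phi$ is a smooth column vector with compact support in $(0,\infty)$. This shows that $F_y=Fe^{Dy}$ satisfies $\partial_yF_y=F_y\mathcal L$ on $x>0$, in the sense of distributions.

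Taking Laplace transforms gives the first equation in (6), and shows that $G'$ is bounded. The second equation holds because, at a fixed $y>0$, the process is almost surely outside $\mathcal S_+\times\{0\}$.

By (3), the difference of two bounded solutions is $ae^{-xH}$ with $aJ=0$. Multiplying by $e^{xH}\Pi_-$ and letting $x\to\infty$ gives $a\Pi_-=0$. Thus $a=a(I_--\Pi_-)$, and so $a=0$.

Finally, let $F$ be ME with $d_0=0$. Apply uniqueness to the measure $F(\zeta-\mathcal L)$ to get
$$\int_0^\infty e^{-\zeta y}(\zeta F-F\mathcal L)e^{Dy}\,dy=F.$$
Dividing by $\zeta$ and inverting the transform gives $Fe^{Dy}=F+\int_0^y(F\mathcal L)e^{Du}\,du$. Iterating this identity $k$ times gives (7). ∎

## References

[1] S. Ahn and V. Ramaswami. Efficient algorithms for transient analysis of stochastic fluid flow models. *J. Appl. Probab.* 42, 2005.

[2] D. Anick, D. Mitra and M. M. Sondhi. Stochastic theory of a data-handling system with multiple sources. *Bell Syst. Tech. J.* 61, 1982.

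[3] N. Bean, G. T. Nguyen, M. M. O'Reilly and V. Sunkara. A discontinuous Galerkin method for approximating the stationary distribution of stochastic fluid-fluid processes. arXiv:1901.10635.

[4] N. G. Bean and M. M. O'Reilly. The stochastic fluid-fluid model: a stochastic fluid model driven by an uncountable-state process, which is a stochastic fluid model itself. *Stochastic Process. Appl.* 124, 2014.

[5] N. G. Bean, M. M. O'Reilly and Z. Palmowski. Matrix-analytic methods for the analysis of stochastic fluid-fluid models. arXiv:2010.13077.

[6] W. Desch, W. Schappacher and G. F. Webb. Hypercyclic and chaotic semigroups of linear operators. *Ergodic Theory Dynam. Systems* 17, 1997.

[7] E. Fricain, S. Grivaux and M. Ostermann. Hypercyclicity of Toeplitz operators with smooth symbols. Preprint, 2025.

[8] J. B. Garnett. *Bounded Analytic Functions.* Academic Press, 1981.

[9] M. Mandjes, D. Rutgers and W. Scheinhardt. Exact analysis of transient behavior of finite-capacity MAP-driven queues. arXiv:2602.09676.

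[10] M. Ohlberger and S. Rave. Reduced basis methods: success, limitations and future challenges. *Proceedings of ALGORITMY*, 2016.

[11] B. Sandstede and A. Scheel. Absolute and convective instabilities of waves on unbounded and large bounded domains. *Physica D* 145, 2000.

[12] C. Van Loan. The sensitivity of the matrix exponential. *SIAM J. Numer. Anal.* 14, 1977.

[13] D. V. Yakubovich. Riemann surface models of Toeplitz operators. *Oper. Theory Adv. Appl.* 42, 1989.
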